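# Loss and recovery of stability in eigenvalue processes generated by nilpotent Toeplitz matrices with rank 1 perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the matrices $S^mg(S)+\delta J$ at times $1\ll m\ll n$, where $S$ is the $n\times n$ shift matrix and $J$ is the all-ones matrix. We assume that $n|\delta|$ is bounded below, that $g$ is a fixed polynomial with $g(0)g(1)\ne0$, and that $|g|$ has a single, nondegenerate maximum point $\omega$ on the unit circle. We ask how long the exact non-zero eigenvalues remain well conditioned. We prove that all but a vanishing fraction of them form one ring, whose radius determines their condition numbers up to a power of $n$. If $\omega=1$, these condition numbers are polynomial in $n$ throughout. If $\omega\neq1$, they are polynomial up to time $(n\log n)^{1/3}$, superpolynomial at most times from there to $n/\log n$, and polynomial again afterwards. For $\omega\ne1$ and $m\asymp n^{1/3}$, the non-zero eigenvalues inside the ring converge along subsequences to zeros of a Jacobi theta function. For $g(w)=1+aw$ and $m\ll n/\log n$ we find the radius explicitly. Unless $a>0$, it oscillates from time $\sqrt n$ on according to the fractional parts of the numbers $n/k$, and we compute the time it spends above each level.

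## 1 Introduction

This paper concerns the stability of exact eigenvalues in a family of nonnormal matrices evolving in discrete time. Let $S=(\delta_{j\,k-1})_{1\le j,k\le n}$ be the shift matrix, $\mathbf 1$ the all-ones vector, and $J=\mathbf 1\mathbf 1^{\sf T}$. Morimoto, Katori and Shirai [1] introduced the process

$$\textbf{[model 2]}\qquad S^m+aS^{m+1}+\delta J,\qquad m=1,2,\dots,n.$$

Their computations, made with $a=1$, show two kinds of eigenvalues. The outer ones are exact and follow the outermost loop of the symbol curve. The inner patterns are produced by rounding errors. They conjectured that the outer eigenvalues are robust at each fixed time $m$ [1, Conjecture 5.4]. They also showed that these eigenvalues approach the circle of radius $|1+a|$ when $\lfloor (n-1)/m\rfloor=\lfloor (n-1)/(m+1)\rfloor$ [1, Proposition 5.2], a condition which requires $m\gtrsim\sqrt n$. The sequel [2] treats the Jordan structure and the pseudospectrum of the zero eigenvalue.

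For large $m$ the outermost loop is close to the circle of radius $1+|a|$. Unless $a\geq 0$, the two descriptions therefore give different circles, and the eigenvalues have to leave the symbol curve at some time. We ask when and how they do so, and whether they stay well conditioned.

We answer this for the more general process

$$A=A(m):=S^mg(S)+\delta J. \tag{1.1}$$

**Assumption A.** The polynomial $g$ is fixed, has degree $d\ge1$, and satisfies $g(0)g(1)\neq0$. The maximum $R$ of $|g|$ on the unit circle is attained at exactly one point $\omega$. In the expansion

$$\psi(t):=\log\frac{g(\omega e^t)}{g(\omega)}=\mu t+\frac{\sigma}{2}t^2+{\rm O}(t^3),$$

where $\mu$ is automatically real, we have $\operatorname{Re}\sigma>0$. The number $\delta\in\mathbb C$ may depend on $n$, and $1/(n\delta)$ is bounded.

Model 2 satisfies this for $a\ne0,-1$, with

$$\omega=\frac{|a|}{a},\qquad R=1+|a|,\qquad \mu=\frac{|a|}{1+|a|},\qquad \sigma=\mu(1-\mu).$$

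Assumption A is in force throughout, and limits are taken as

$$n\to\infty,\qquad m\to\infty,\qquad m/n\to0. \tag{1.2}$$

The *condition number* of a simple eigenvalue $\lambda$ with right and left eigenvectors $\boldsymbol v,\boldsymbol v'$ is ${\rm cond}(\lambda)=\|\boldsymbol v\|_2\|\boldsymbol v'\|_2/|\langle\boldsymbol v,\boldsymbol v'\rangle|$. It is the first-order amplification factor for perturbations of the matrix [3].

Put $\kappa:=n/(m+\mu)$. We show that all but ${\rm o}(\kappa)$ of the non-zero eigenvalues form a ring of some radius $\rho\le R$, and that on this ring

$${\rm cond}(\lambda)=n^{{\rm O}(1)}(R/\rho)^{2\kappa}.$$

If $\omega=1$, as in the computations of [1], the condition numbers are polynomial at all times in the range (1.2). If $\omega\ne1$, we obtain for $m\ll\sqrt n$

$$\log{\rm cond}(\lambda)=(1+{\rm o}(1))\operatorname{Re}(1/\sigma)\,{\rm dist}(\kappa,\mathbb Z)^2\,\frac{m^3}{n}+{\rm O}(\log n).$$

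So stability is lost at time $(n\log n)^{1/3}$, long before the ring visibly moves. In model 2 with $\omega\ne1$ it starts to move at time $\sqrt n$, and it then jumps back and forth between the radii $|1+a|$ and $1+|a|$.

The reason is as follows. The matrix $(S^mg(S))^k$ transports the most amplified wave packet over the distance $k(m+\mu)$ and spreads it over a width $\sqrt k$. When $\omega\ne1$, the vector $\mathbf 1$ couples to this packet only at the two ends of the system. Since $k$ is an integer, the packet misses the far end by $(m+\mu)\,{\rm dist}(\kappa,\mathbb Z)$. This miss is comparable to the width when $m\asymp n^{1/3}$, and it is a large deviation when $m\asymp\sqrt n$.

Rings of eigenvalues for finite rank perturbations of a Jordan block were analyzed by Davies and Hager [4], and Lemma 3.2 below adapts their treatment of the equation $z^N=f(z)$. Expansions over the roots of the symbol are classical for banded Toeplitz matrices [5]. Koekenbier and Schulz-Baldes [6] used them to find limit spectra under local perturbations of given rank. In those works the symbol is fixed. Random perturbations are treated in [7, 8], and [8] allows a growing bandwidth. Our moment estimate is a saddle point estimate for convolution powers of a complex sequence, as studied in [9, 10]. For (1.1) at growing times, the only earlier asymptotic description of the ring that we know is the one in [1, 2] recalled above.

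The paper is organized as follows. Section 2 gives two exact expansions of the eigenvalue equation. In Section 3 we prove the result on the ring and its condition numbers (Theorem 3.1). Section 4 treats the window of instability (Theorem 4.1), the theta function limit (Theorem 4.2), and the motion of the ring in model 2 (Theorem 4.3). Section 5 lists future problems.

## 2 Exact Eigenvalue Processes

We write

$$f(w):=w^mg(w),\quad T:=f(S),\quad c:=g(1),\quad M:=m+\mu,\quad \tau_n:=M^3/n,$$

so that $\kappa=n/M$. Positive constants $C,c_1,c_2,\dots$ do not depend on $n$ or $m$. They may depend on the compact set or the subsequence under consideration. Estimates are asserted for large $n$.

For $z\ne0$ let

$$\boldsymbol v(z):=(z-T)^{-1}\mathbf 1,\qquad b_k:=\mathbf 1^{\sf T}T^k\mathbf 1,\qquad F(z):=\mathbf 1^{\sf T}\boldsymbol v(z)=\sum_{k\ge0}b_kz^{-k-1}.$$

The radius of the ring will be

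$$\rho=\rho_{n,m}:=\max_{k\ge\kappa/2}\big(|b_k|/n\big)^{1/k}. \tag{2.1}$$

Since $\|T\|\le R$, we have $\rho\le R$. For model 2, the eigenvalue equation in the next lemma is the one of [1].

**Lemma 2.1.** *The non-zero eigenvalues of $A$ are the solutions of $F(z)=1/\delta$, and there are at most $n/m+1$ of them. If $F'(\lambda)\ne0$ at such an eigenvalue, then $\lambda$ is simple and*

$${\rm cond}(\lambda)=\|\boldsymbol v(\lambda)\|_2^2/|F'(\lambda)|. \tag{2.2}$$

*Proof.* We have $\det(z-A)=z^n(1-\delta F(z))$, and $b_k=0$ for $mk\ge n$. The right and left eigenvectors are $(\lambda-T)^{-1}\mathbf 1$ and $\mathbf 1^{\sf T}(\lambda-T)^{-1}$, and their product is $-F'(\lambda)$. They have the same norm, because reversing the order of the coordinates turns $T$ into $T^{\sf T}$. ∎

Let $[w^j]$ denote the coefficient of $w^j$. The entry of $S^i\mathbf 1$ with index $n-j$ is $1$ for $i\le j$ and $0$ otherwise. Hence, for $0\le j<n$,

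$$v_{n-j}(z)=[w^j]\frac1{(1-w)(z-f(w))},\qquad F(z)=[w^{n-1}]\frac1{(1-w)^2(z-f(w))}. \tag{2.3}$$

We split off the contribution of the pole $w=1$ by writing

$$F=G+Y,\qquad G(z):=\frac n{z-c}-\frac{f'(1)}{(z-c)^2}.$$

### 2.1 Expansion over the roots

We use the coordinate $z=f(\omega)e^\zeta$ and put $\zeta_l:=\zeta+2\pi il$. For large $m$ the map $t\mapsto mt+\psi(t)$ is univalent on a fixed small disk about $0$. Its inverse is defined for $|\zeta|$ up to a constant multiple of $m$, and there

$$t(\zeta)=\frac\zeta M-\frac{\sigma\zeta^2}{2M^3}+{\rm O}\Big(\frac{|\zeta|^3}{m^4}\Big). \tag{2.4}$$

**Lemma 2.2.** *Let $\zeta$ range over a compact set, and let $\eta>0$ be small enough. The roots of $f(w)=z$ have the following properties.*

(i) *Every root satisfies $|wf'(w)|\ge m|z|/2$. If $z$ stays away from $c$, it also satisfies $|1-w|\ge1/(Cm)$.*

(ii) *The points $w_l:=\omega e^{t(\zeta_l)}$, $|l|\le\eta m$, are distinct roots, and*

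$$M^3\log|w_l/w_0|=2\pi^2l^2\operatorname{Re}\sigma+2\pi l\operatorname{Im}(\sigma\zeta)+{\rm O}(|l|^3/m)\ \ge\ \pi^2l^2\operatorname{Re}\sigma-C. \tag{2.5}$$

(iii) *Every other root satisfies $\log|w|\ge(\operatorname{Re}\zeta+c_1)/M$.*

*Proof.* (i) At a root, $wf'(w)=z\{m+wg'(w)/g(w)\}$. If the braces had modulus less than $m/2$, then $|wg'/g|\asymp m$. So $w$ would be at distance $\asymp1/m$ from a zero $w_*\ne0$ of $g$, say of order $j\geq1$. Then $|z|\asymp m^{-j}|w_*|^m$ would tend to $0$ or $\infty$, a contradiction. The second claim holds because $|f'|\le Cm$ on $|w-1|\le1/m$.

(ii) This follows from $f(\omega e^t)=f(\omega)e^{mt+\psi(t)}$ and (2.4).

(iii) Suppose that a root violates the inequality. Then $|w|\le1+{\rm O}(1/m)$, so $|g(w)|\le R+{\rm o}(1)$. From $|w|^m=|z|/|g(w)|$ we get first $\log|w|={\rm O}(1/m)$ and then $|g(w)|\ge Re^{-c_1-{\rm o}(1)}$. For small $c_1$, uniqueness of the maximum gives $w=\omega e^t$ with $|t|<\eta$. Thus $mt+\psi(t)=\zeta_l$ for some $|l|\le\eta m$, and $w=w_l$. ∎

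The roots are simple by (i), so for $z\neq c$ the residue theorem applied to (2.3) gives

$$Y(z)=\sum_{f(w)=z}\frac{w^{-n}}{(1-w)^2f'(w)}. \tag{2.6}$$

Let $r(z)$ be the minimum of $1$ and the moduli of all the roots. By (2.4) and Lemma 2.2,

$$n\log r(z)=\min\{0,\kappa\operatorname{Re}\zeta\}+{\rm O}(1/\tau_n). \tag{2.7}$$

**Lemma 2.3.** *Uniformly for $z$ in compact subsets of $\mathbb C\setminus\{0,c\}$,*

$$(Cm)^{-1}r(z)^{-n}\le\|\boldsymbol v(z)\|_2\le Cm\sqrt n\;r(z)^{-n}.$$

*Proof.* By residues,

$$v_{n-j}=\frac1{z-c}+\sum_{f(w)=z}\frac{w^{-j}}{(1-w)\,wf'(w)}.$$

Each of the $m+d$ summands is ${\rm O}(r^{-n})$ by Lemma 2.2 (i). This gives the upper bound.

If $r=1$, the lower bound follows from $v_n=1/z$. Otherwise we use (2.3) in the form

$$(1-w)(z-f(w))\sum_{j<n}v_{n-j}w^j=1+w^nV(w).$$

Here $V$ is a polynomial of degree at most $m+d$ whose coefficients are ${\rm O}(\|\boldsymbol v\|_2)$. At a root of modulus $r$ we obtain $r^{-n}=|V(w)|\le Cm\|\boldsymbol v\|_2$. ∎

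### 2.2 Expansion over the moments

For large $|z|$ we have $G(z)=\sum_k\tilde b_kz^{-k-1}$, where $\tilde b_k:=nc^k-kf'(1)c^{k-1}$. Define

$$e_k:=b_k-\tilde b_k1_{(k\le\kappa)},\qquad s_k:=\frac nk-m=\mu+\frac{M(\kappa-k)}k. \tag{2.8}$$

Note that $e_0=0$.

**Lemma 2.4.** (i) *We have $e_k=0$ unless $0<s_k<d$, and in that case $|k-\kappa|\le d\kappa/m$.*

(ii) *$|e_k|\le CR^k\sqrt k\,\exp(-\sqrt k\,|s_k-\mu|)$.*

(iii) *Let $\omega\neq1$. There are $\eta_1>0$ and a real analytic function*

$$I(s)=\tfrac12\operatorname{Re}(1/\sigma)(s-\mu)^2+{\rm O}(|s-\mu|^3),$$

*with $I''>0$ on $|s-\mu|\le\eta_1$, such that*

$$|e_k|\asymp R^kk^{-1/2}e^{-kI(s_k)}\quad\text{if }|s_k-\mu|\le\eta_1,\qquad |e_k|\le CR^ke^{-c_2k}\quad\text{otherwise}.$$

*Proof.* Put $\mathcal M(x):=\log(\max_{|w|=e^x}|g(w)|/R)$. By the implicit function theorem, for small $x$ the maximum is attained at a unique point $\omega e^{x+i\theta(x)}$, with $\theta$ analytic. At this point $\psi'$ is real and equals $\mathcal M'(x)$. Maximizing the quadratic part of $\operatorname{Re}\psi$ over $\theta$ gives

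$$\mathcal M(x)=\mu x+\frac{x^2}{2\operatorname{Re}(1/\sigma)}+{\rm O}(x^3).$$

By the maximum principle, $\mathcal M$ is nondecreasing and $\mathcal M(x)-dx$ is nonincreasing. Since $\mathcal M''(0)>0$, it follows that $0<\mu<d$.

The residue of $f(w)^kw^{-n}(1-w)^{-2}$ at $w=1$ is $-\tilde b_k$. Hence

$$e_k=\frac1{2\pi i}\oint_{|w|=e^x}\frac{g(w)^kw^{-ks_k}}{(1-w)^2}\,dw, \tag{2.9}$$

with any $x>0$ if $s_k\ge\mu$, and any $x<0$ if $s_k<\mu$.

Letting $x\to\pm\infty$ shows that $e_k=0$ for $s_k\geq d$ and for $s_k\le0$, and (i) follows. Taking $x=\pm k^{-1/2}$ gives (ii), because then $\oint|1-w|^{-2}|dw|\le C\sqrt k$.

For (iii), define $x(s)$ by $\mathcal M'(x(s))=s$ and put $I(s):=s\,x(s)-\mathcal M(x(s))$. Take $x=x(s_k)$ in (2.9), with a small fixed detour that keeps $w=1$ on the required side. Since $|g(1)|<R$, the detour is exponentially negligible when $\eta_1$ is small. On the circle, the unique maximum point of $|g|$ is a saddle point of $\psi(t)-s_kt$, at which $\operatorname{Re}\psi''>0$. Laplace's method gives the first estimate, uniformly in $s_k$. The second follows by bounding the integrand on the fixed circles $x=x(\mu\pm\eta_1)$. ∎

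**Lemma 2.5.** *We have*

$$\log\rho=\log\max\Big\{|c|,\ \max_k(|e_k|/n)^{1/k}\Big\}+{\rm O}(1/\kappa).$$

*Proof.* For $k\le\kappa$ we have $|\tilde b_k|\le2n|c|^k$. For $k=\lceil\kappa/2\rceil$ we have $e_k=0$ and $|b_k|\sim n|c|^k/2$. Moreover $e_k\neq0$ only for $k\sim\kappa$. Both inequalities now follow from (2.8). ∎

## 3 Asymptotics in Infinite Matrix Limits

**Theorem 3.1.** *Under Assumption A and in the limit (1.2), the matrix $A$ has $(1+{\rm o}(1))\kappa$ non-zero eigenvalues. After ${\rm o}(\kappa)$ of them are removed, the others are simple, their arguments are asymptotically uniformly distributed, and they satisfy uniformly*

$$|\lambda|=\rho+{\rm o}(1),\qquad \log{\rm cond}(\lambda)=2\kappa\log\frac R\rho+{\rm O}(\log n). \tag{3.1}$$

*The constant in ${\rm O}(\log n)$ is absolute.*

We call these the *ring eigenvalues*.

By the upper bound in Lemma 2.1 and a diagonal argument, it is enough to find, for each $\varepsilon>0$, at least $(1-\varepsilon)\kappa$ such eigenvalues, evenly spread over arcs of total length at least $2\pi(1-\varepsilon)$. This may be checked along subsequences. Constants that depend on $\varepsilon$ or on the subsequence will enter ${\rm cond}(\lambda)$ only as bounded factors, so they do not affect the constant in (3.1). We therefore assume that $\omega^m$, $1/(n\delta)$ and $\kappa \bmod 1$ converge, and that $\tau_n\to\tau\in[0,\infty]$.

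**Lemma 3.2.** *Let $\mathcal L:=x_0+i[-\pi,\pi]$, and let $U$ be an open set containing all but finitely many points of $\mathcal L$. Suppose that on compact subsets of $U$*

$$Y(z)/n=e^{-K(\Phi_n(\zeta)-\gamma_n)}H_n(\zeta), \tag{3.2}$$

*where $K\sim\kappa$, $\operatorname{Re}\gamma_n\to x_0$, and $\Phi_n,H_n$ are holomorphic with $\Phi_n\to\zeta$ and $H_n\to H$ uniformly. Suppose that $H$ has finitely many zeros on $\mathcal L$.*

*Then there is a finite subset of $\mathcal L$ such that every closed segment $\mathcal L'\subset\mathcal L$ avoiding it has the following property. There are $(1+{\rm o}(1))|\mathcal L'|\kappa/2\pi$ simple eigenvalues $\lambda=f(\omega)e^\zeta$, with $\zeta$ asymptotically uniformly distributed on $\mathcal L'$, for which*

$$\operatorname{Re}(\Phi_n(\zeta)-\gamma_n)={\rm O}(1/\kappa),\qquad |F'(\lambda)|\asymp n\kappa.$$

*Proof.* Since $f'(1)={\rm O}(m)$, the function $W_n:=(1/\delta-G)/n$ converges to $\lim1/(n\delta)-1/(z-c)$. Exclude the zeros and poles of this limit, the zeros of $H$, and the points outside $U$.

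On a thin rectangle around $\mathcal L'$, the ratio $H_n/W_n$ has a uniformly bounded holomorphic logarithm. Put $\Psi_n:=\Phi_n-K^{-1}\log(H_n/W_n)$. Then

$$F-1/\delta=nW_n\big(e^{-K(\Psi_n-\gamma_n)}-1\big).$$

On a smaller rectangle $\Psi_n\to\zeta$ and $\Psi_n'\to1$, so $\Psi_n$ is univalent there. By Rouché's theorem, each point of $\gamma_n+2\pi i\mathbb Z/K$ with imaginary part in $\operatorname{Im}\mathcal L'$ has a preimage at distance ${\rm o}(1)$. These preimages give the eigenvalues, and both estimates follow from the displayed identity. ∎

### 3.1 Early times: proof of Theorem 3.1 for $\tau<\infty$

Here $\kappa\ge n^{2/3}/C$. Define

$$\begin{aligned}\chi(\zeta)&:=1, & \Gamma_n&:=\frac{\omega^{1-n}}{m(1-\omega)^2} &&\text{if }\omega\ne1,\\ \chi(\zeta)&:=\zeta^{-2}, & \Gamma_n&:=m &&\text{if }\omega=1.\end{aligned}$$

Let $\zeta$ range over a compact set on which $z$ stays away from $c$. The contribution of $w_l$ to $zY(z)$ in (2.6) is

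$$\frac{w_l^{1-n}}{(1-w_l)^2\{m+\psi'(t(\zeta_l))\}}=:\Gamma_n\,\chi_{n,l}\,e^{-nt(\zeta_l)}.$$

The factors $\chi_{n,l}$ are uniformly bounded, and $\chi_{n,l}\to\chi(\zeta_l)$ for each $l$. By Lemma 2.2 (i) and (iii), all other roots together contribute $\Gamma_ne^{-nt(\zeta)}{\rm O}(m^3e^{-c_1\kappa/2})$. Thus

$$zY(z)=\Gamma_ne^{-nt(\zeta)}\Big[\sum_{|l|\le\eta m}\chi_{n,l}\,e^{-n(t(\zeta_l)-t(\zeta))}+{\rm o}(1)\Big]. \tag{3.3}$$

*The case $\tau=0$.* We restrict $\zeta$ to the strip $|\operatorname{Im}(\sigma\zeta)|<\pi\operatorname{Re}\sigma$, which contains $i(-\pi,\pi)$. On compact subsets of the strip, (2.5) gives $M^3\log|w_l/w_0|\ge l^2/C$. So $w_0$ is the smallest root, and the bracket in (3.3) tends to $\chi(\zeta)$.

*The case $\tau>0$.* Let $\kappa\to\alpha$ modulo $1$. Since $n/m^4\to0$, (2.4) gives

$$nt(\zeta_l)=\kappa\zeta_l-\frac{\sigma\zeta_l^2}{2\tau}+{\rm o}(1)$$

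for each $l$. By (2.5) the terms of (3.3) are ${\rm O}(e^{-l^2/C})$. Dominated convergence yields

$$zY(z)=\Gamma_ne^{-\kappa\zeta}\{\Theta(\zeta)+{\rm o}(1)\},\qquad \Theta(\zeta):=\sum_{l\in\mathbb Z}\chi(\zeta_l)\exp\Big(\frac{\sigma\zeta_l^2}{2\tau}-2\pi il\alpha\Big). \tag{3.4}$$

The meromorphic function $\Theta$ is not identically zero. For $\omega=1$ it has a pole at $0$. For $\omega\ne1$ it is $e^{\sigma\zeta^2/2\tau}$ times a Fourier series in $\sigma\zeta/\tau$ with non-zero coefficients.

In both cases (3.2) holds with $x_0=0$, $K=\kappa$, $\Phi_n=Mt(\zeta)$ and $e^{\kappa\gamma_n}=\Gamma_n/n$. The eigenvalues given by Lemma 3.2 satisfy $|\lambda|\to R$ and $|w_0|^{-n}\asymp n/|\Gamma_n|\le Cnm$. Also $r(\lambda)^{-n}\le C\max\{1,|w_0|^{-n}\}$. For $\tau=0$ this holds because $w_0$ is the smallest root, and for $\tau>0$ it follows from Lemma 2.2. By (2.2) and Lemma 2.3,

$$1\le{\rm cond}(\lambda)\le n^3.$$

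To obtain (3.1) it remains to show that $(R/\rho)^\kappa\le Cn^{3/2}$. For $\omega=1$ this follows from Lemma 2.5, since $|c|=R$. For $\omega\ne1$ take $k=\lceil\kappa\rceil$. Then $s_k\to\mu$ and $kI(s_k)={\rm O}(\tau_n)$, so Lemmas 2.4 (iii) and 2.5 give the bound. ∎

### 3.2 Late times: proof of Theorem 3.1 for $\tau=\infty$

Put $K:=\lfloor\kappa\rfloor+1$. Summing $\tilde b_kz^{-k-1}$ over $k\ge K$ gives the exact formula

$$z^KY(z)=c^K\Big[\frac{f'(1)}{(z-c)^2}-\frac{n-Kf'(1)/c}{z-c}\Big]+\sum_ke_kz^{K-k-1}. \tag{3.5}$$

Here $|f'(1)|\sim m|c|$, and

$$n-Kf'(1)/c=(n-KM)+K\{\mu-g'(1)/c\}={\rm O}(m+\kappa).$$

This quantity is ${\rm O}(m)$ if $\omega=1$, since then $\mu=g'(1)/c$.

We claim that, along a subsequence and for a suitable fixed $D\geq1$, the scale

$$\mathcal E:=\max\Big\{m|c|^K,\ \max_{|k-K|\le D}|e_k|\Big\}$$

has two properties. First, the coefficients of the two pole terms in (3.5) are ${\rm O}(\mathcal E)$. Second,

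$$\sum_{|k-K|>D}|e_k|\,y^{K-k}={\rm o}(\mathcal E) \tag{3.6}$$

uniformly for $y$ in compact subsets of $(0,\infty)$. There are three cases.

(a) *Let $\omega=1$*, and take $D=1$. For $e_k\ne0$ we have $\sqrt k\,|s_k-\mu|\ge\frac12\sqrt{\tau_n}\,|k-\kappa|$. By Lemma 2.4 (ii) the sum in (3.6) is ${\rm O}(\sqrt\kappa R^K)$. This proves the claim, since $R=|c|$ and $\sqrt\kappa=M/\sqrt{\tau_n}={\rm o}(m)$.

(b) *Let $\omega\ne1$ and $m={\rm o}(\sqrt n)$*, and take $D=1$. Then $s_K,s_{K-1}\to\mu$, so $\mathcal E=R^Ke^{{\rm o}(\kappa)}$. The pole terms are exponentially smaller, because $|c|<R$. So is the sum over the indices with $|s_k-\mu|>\eta_1$, by Lemma 2.4 (i) and (iii).

For the other indices, consider $h(k):=kI(n/k-m)$ as a function of a real variable. It satisfies

$$h(\kappa)=h'(\kappa)=0,\qquad h''(k)=n^2k^{-3}I''(s_k)\ge2c_3\tau_n.$$

Hence $h(K+j)-h(K)$ and $h(K-1-j)-h(K-1)$ are at least $c_3\tau_nj^2$ for $j\ge1$. Since $\tau_n\to\infty$, Lemma 2.4 (iii) gives (3.6).

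(c) *Let $\omega\neq1$ and $m\ge\sqrt n/C$.* Then $\kappa={\rm O}(m)$. By Lemma 2.4 (i), the sum in (3.6) vanishes for a large fixed $D$.

The claim shows that $z^KY/\mathcal E$ is, up to ${\rm o}(1)$, a linear combination of the linearly independent functions $(z-c)^{-2}$, $(z-c)^{-1}$ and $z^j$, $|j+1|\le D$. The coefficients are bounded, and the largest is bounded away from zero. Along a further subsequence, $z^KY/\mathcal E$ therefore converges to a non-zero rational function, locally uniformly on $\mathbb C\setminus\{0,c\}$.

Put $y_n:=(\mathcal E/n)^{1/K}$. This lies in $[|c|/2,2R]$, and we may assume that it converges. By (3.6) with $y=y_n$, we have $|e_k|/n\le Cy_n^k$ for all $k$. Also $|c|^K\le(n/m)y_n^K$. Conversely, the definition of $\mathcal E$ shows that either $y_n\le|c|$, or $y_n^k\le C|e_k|/n$ for some $k$ with $|k-K|\le D$. Lemma 2.5 now gives

$$|\kappa\log(\rho/y_n)|\le2\log\kappa. \tag{3.7}$$

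We apply Lemma 3.2 with $\Phi_n=\zeta$ and $e^{K\gamma_n}=\mathcal E/(nf(\omega)^K)$. The resulting eigenvalues satisfy $|\lambda|=y_ne^{{\rm O}(1/\kappa)}=\rho+{\rm o}(1)$. By (2.7), (3.7) and $\rho\le R$,

$$\big|\log r(\lambda)^{-n}-\kappa\log(R/\rho)\big|\le3\log\kappa.$$

Together with (2.2), Lemma 2.3 and $|F'(\lambda)|\asymp n\kappa$, this proves (3.1). ∎

## 4 Critical Times of the Processes

We use van der Corput's test [11, Theorem 2.2]: if $|\phi''|\asymp\Lambda$ on an interval of length at most $X$, then the sum of $e^{2\pi i\phi(m)}$ over the integers of that interval is ${\rm O}(X\Lambda^{1/2}+\Lambda^{-1/2})$.

For $\phi(m)=jn/(m+s)$ on $[X,2X]$, with $j\in\mathbb N$ and $s\in\mathbb R$ fixed, the bound is ${\rm O}(\sqrt{n/X}+\sqrt{X^3/n})$. Weyl's criterion then gives the following fact.

**(E)** If $n^{1/3}\ll X\ll n$, the numbers $n/(m+s)$ become equidistributed modulo $1$ as $m$ runs over any subinterval of $[X,2X]$ of length $\asymp X$.

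### 4.1 The window of instability

**Theorem 4.1.** *Under Assumption A and in the limit (1.2), the ring eigenvalues satisfy the following.*

(i) *If $\omega=1$, then $|\lambda|\to R$ and ${\rm cond}(\lambda)\le n^{{\rm O}(1)}$.*

(ii) *If $\omega\ne1$ and $m={\rm o}(\sqrt n)$, then $|\lambda|\to R$ and, with $\Delta:={\rm dist}(\kappa,\mathbb Z)$,*

$$\log{\rm cond}(\lambda)=(1+{\rm o}(1))\operatorname{Re}(1/\sigma)\,\Delta^2\frac{m^3}n+{\rm O}(\log n).$$

(iii) *Let $\omega\ne1$. If $m={\rm O}((n\log n)^{1/3})$ or $n/m={\rm O}(\log n)$, then ${\rm cond}(\lambda)\le n^{{\rm O}(1)}$. If*

$$(n\log n)^{1/3}\ll X\ll n/\log n,$$

*then $\log{\rm cond}(\lambda)/\log n\to\infty$ at all but ${\rm o}(X)$ of the times $m\in[X,2X]$.*

*Proof.* By Lemma 2.5,

$$0\le\kappa\log(R/\rho)\le\kappa\log(R/|c|)+{\rm O}(1).$$

With Theorem 3.1, this proves (i) and the case $n/m={\rm O}(\log n)$ of (iii).

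Let $\omega\ne1$. By Lemma 2.4 (iii), the quantity $\log R-k^{-1}\log(|e_k|/n)$ equals $I(s_k)+{\rm O}(\kappa^{-1}\log n)$ if $|s_k-\mu|\le\eta_1$. It is at least $c_2$ otherwise. For all $k$ with $e_k\neq 0$, (2.8) gives

$$|s_k-\mu|=(1+{\rm o}(1))\,|k-\kappa|\,m^2/n.$$

If $m={\rm o}(\sqrt n)$, the smallest value of $I(s_k)$ occurs at one of the two integers adjacent to $\kappa$, and it tends to zero. Lemma 2.5 then gives

$$\log\frac R\rho=\frac{1+{\rm o}(1)}2\operatorname{Re}(1/\sigma)\,\Delta^2\frac{m^4}{n^2}+{\rm O}\Big(\frac{\log n}\kappa\Big).$$

This proves (ii), and hence the case $m={\rm O}((n\log n)^{1/3})$ of (iii).

For general $m$ the same estimates give

$$\kappa\log(R/\rho)\ge c_4\min\{\kappa,\ \Delta^2m^3/n\}-C.$$

Choose $\varepsilon_n\to0$ with $\varepsilon_n^2X^3/(n\log n)\to\infty$. By (E), we have $\Delta\ge\varepsilon_n$ at all but ${\rm o}(X)$ times in $[X,2X]$. Since also $\kappa\gg\log n$ there, the last claim follows. ∎

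### 4.2 Inner eigenvalues at time $n^{1/3}$

**Theorem 4.2.** *Under Assumption A, suppose that $m^3/n\to\tau\in(0,\infty)$ and $\kappa\to\alpha$ modulo $1$. In the punctured disk $0<|u|<1$, the eigenvalues of $A/f(\omega)$ converge locally, with multiplicities, to the points $u=e^\zeta$ at which the function $\Theta(\zeta)$ of (3.4) vanishes. If $\omega\ne1$, these are the simple points*

$$u_j=-\exp\Big\{-\frac\tau\sigma\Big(j+\frac12-\alpha\Big)\Big\},\qquad j\in\mathbb Z,\quad j+\frac12>\alpha. \tag{4.1}$$

*Proof.* We may assume that $\omega^m$ converges. For $\operatorname{Re}\zeta<0$ the factor $e^{\kappa\zeta}$ is exponentially small, while $G-1/\delta={\rm O}(n)$ away from $z=c$. By (3.4),

$$\Gamma_n^{-1}e^{\kappa\zeta}z\{F(z)-1/\delta\}\to\Theta(\zeta)$$

locally uniformly in this half plane, away from the isolated points where $z\to c$. The left side is holomorphic at those points too, so the maximum principle extends the convergence to them. Hurwitz's theorem gives the first statement.

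For $\omega\ne1$ we have

$$\Theta(\zeta)=e^{\sigma\zeta^2/2\tau}\sum_{l\in\mathbb Z}q^{l^2}y^l,\qquad q=e^{-2\pi^2\sigma/\tau},\quad y=e^{2\pi i(\sigma\zeta/\tau-\alpha)}.$$

By Jacobi's triple product [12, Chapter 21], the series has simple zeros at $y=-q^{2j'+1}$, $j'\in\mathbb Z$, and no others. These correspond to

$$\zeta=-\frac\tau\sigma\Big(j+\frac12-\alpha\Big)+(2j'+1)\pi i,\qquad j,j'\in\mathbb Z.$$

Since $\operatorname{Re}(1/\sigma)>0$, we have $\operatorname{Re}\zeta<0$ exactly when $j+\frac12>\alpha$. ∎

**Remark 1.** The points (4.1) form a geometric progression. It lies on the negative real axis when $\sigma$ is real, as in model 2, and on a logarithmic spiral otherwise. The limit depends on $g$ only through $\sigma$ and $\alpha$, and it does not depend on $\delta$.

### 4.3 Model 2: motion of the ring from time $\sqrt n$ on

For $0<s<1$ let

$$\varrho(s):=\frac{|a|^s}{s^s(1-s)^{1-s}}.$$

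This function is strictly log-concave, with maximum $1+|a|$ at $s=\mu$. Writing $\{x\}$ for the fractional part of $x$, define

$$\rho^*_{n,m}:=\max\Big\{|1+a|,\ \max_{k:\ \lfloor n/k\rfloor=m,\ k\nmid n}\varrho(\{n/k\})\Big\}, \tag{4.2}$$

where the inner maximum is omitted if there is no such $k$.

**Theorem 4.3.** *Consider model 2 with fixed $a\in\mathbb C\setminus\{0,-1\}$ and bounded $1/(n\delta)$.*

(i) *If $m\to\infty$ and $m={\rm o}(n/\log n)$, the ring eigenvalues satisfy*

$$|\lambda|=\rho^*_{n,m}+{\rm o}(1),\qquad {\rm cond}(\lambda)=n^{{\rm O}(1)}\Big(\frac{1+|a|}{\rho^*_{n,m}}\Big)^{2\kappa}.$$

(ii) *Let $|1+a|\le r_0<1+|a|$, and let $L$ be the length of the interval $\{s\in(0,1):\varrho(s)>r_0\}$. Then, as $n\to\infty$,*

$$\#\{1\le m\le n:\ \rho^*_{n,m}>r_0\}=(2+{\rm o}(1))\sqrt{Ln}.$$

*Proof.* (i) If $a>0$, then $\rho^*_{n,m}=1+a$ and Theorem 4.1 (i) applies. So let $\omega\ne1$.

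The indices $k$ in (4.2) are exactly those with $0<s_k<1$, and for them $s_k=\{n/k\}$. By Lemmas 2.4 (i) and 2.5 and Theorem 3.1, it suffices to prove that for these $k$

$$\log|e_k|=k\log\varrho(s_k)+{\rm O}(\log k). \tag{4.3}$$

Write $s=s_k$ and $\ell=ks\in\{1,\dots,k-1\}$. For $|s-\mu|\le\eta_1$, (4.3) follows from Lemma 2.4 (iii), because $Re^{-I(s)}=\min_{y>0}(1+|a|y)y^{-s}=\varrho(s)$.

For $s<\mu-\eta_1$ we have

$$e_k=\sum_{i<\ell}(\ell-i)\binom kia^i=\binom k{\ell-1}a^{\ell-1}\sum_{j\ge0}(j+1)\pi_j,$$

where

$$\pi_j:=\prod_{i=1}^j\frac{\ell-i}{(k-\ell+i+1)a}\quad(j<\ell),\qquad \pi_j:=0\quad(j\ge\ell).$$

Put $\xi:=s/((1-s)a)$. Then $|\xi|\le1-1/C$ and $|\pi_j|\le|\xi|^j$. For each fixed $j$, we have $\pi_j-\xi^j={\rm O}(1/k)$ uniformly in $s$. So the last sum is $(1-\xi)^{-2}+{\rm o}(1)$, which is bounded away from $0$ and $\infty$. Stirling's formula gives (4.3).

For $s>\mu+\eta_1$ we have $e_k=\sum_{i>\ell}(i-\ell)\binom kia^i$. After $a^k$ is factored out, the substitution $(i,\ell,a)\to(k-i,k-\ell,1/a)$ reduces this to the previous case.

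(ii) Let the interval be $(s',s'')$. Then $\rho^*_{n,m}>r_0$ if and only if

$$\Big(\frac n{m+s''},\ \frac n{m+s'}\Big)$$

contains an integer $k$. For $m=y\sqrt n$ with $\varepsilon\le y\le1/\varepsilon$, this interval has length $L/y^2+{\rm o}(1)$. By (E), its left endpoint is equidistributed modulo $1$ on every fixed range of $y$. So these times contribute

$$\sqrt n\,\Big(\int_\varepsilon^{1/\varepsilon}\min\{1,L/y^2\}\,dy+{\rm o}(1)\Big).$$

The times $m<\varepsilon\sqrt n$ contribute at most $\varepsilon\sqrt n$. So do the times $m>\sqrt n/\varepsilon$, since each of them equals $\lfloor n/k\rfloor$ for some $k<\varepsilon\sqrt n$. Finally, $\int_0^\infty\min\{1,L/y^2\}\,dy=2\sqrt L$. ∎

**Remark 2.** If $\lfloor(n-1)/m\rfloor=\lfloor(n-1)/(m+1)\rfloor$, no $k$ occurs in (4.2), and we recover the radius $|1+a|$ of [1, Proposition 5.2]. For $m\ll\sqrt n$, the fractional parts in (4.2) become dense in $(0,1)$ and the radius tends to $1+|a|$. If $m/\sqrt n\to y\in(0,\infty)$, they form asymptotically the progression $y^2(\{n/m\}+\mathbb Z)\cap(0,1)$. For $m\gg\sqrt n$ there is at most one of them, and it occurs only at the isolated times $m=\lfloor n/k\rfloor$.

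**Remark 3.** A single time step can change the whole ring. Take $a=-2$ and $n=km+\lfloor2k/3\rfloor$ with $\log n\ll k\ll m$. At the consecutive times $m-1$, $m$, $m+1$, the radius of the ring tends to $1$, $3$, $1$. The corresponding condition numbers are $9^kn^{{\rm O}(1)}$, $n^{{\rm O}(1)}$, $9^kn^{{\rm O}(1)}$.

## 5 Concluding Remarks and Future Problems

Within Assumption A and the range (1.2), the ring is polynomially well conditioned at all times exactly when the maximum of $|g|$ lies at $w=1$, the frequency of the vector $\mathbf 1$. In model 2 this means $a>0$. For every other admissible $a$, the exact eigenvalues on the ring pass through a long period of instability. We have made no claim about fixed $m$, nor about the condition numbers of the ${\rm o}(\kappa)$ eigenvalues outside the ring. We close with three problems.

(i) If $|g|$ has several maximum points, as often happens for real $g$, several wave packets interfere. The lower bound in Lemma 2.4 (iii) may then fail at some times, and the condition numbers should be determined in this case.

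(ii) If $\log|g|$ has a maximum of order $2j$ and the lower order dispersion terms vanish, the packet has width $k^{1/2j}$. This suggests that the critical time $n^{1/3}$ is replaced by $n^{1/(2j+1)}$. We have not proved this.

(iii) For general $g$ and $m\gtrsim\sqrt n$, Theorem 3.1 gives the radius through the moments in (2.1). A closed formula like (4.2) would require the large deviation rates of the coefficients of $g^k$ for a general complex polynomial.
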